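# Testing for Heterogeneous Treatment Effects without an Exposure Mapping: Testable Networks, the Limits of Conditioning, and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the networks on which constant direct treatment effects can be tested when outcomes may depend arbitrarily on neighbors' treatments. The network is known and tests must be valid in finite samples. Positive results assume Bernoulli assignment, and information bounds hold for every design.

Consider a fixed interference-free alternative whose two outcome laws are neither translates nor mutually singular. Tests that are consistent at every level exist if and only if the network's fractional clique cover number $n^*$ diverges. For conditional randomization tests, the independence number $n^\circ$ takes the place of $n^*$. Over a class of multiplicative effects with interference, the minimax rates are $(n^*)^{-1/2}$ and $(n^\circ)^{-1/2}$. The two numbers agree on perfect networks, but $n^\circ$ can stay bounded while $n^*$ grows polynomially. Weights computable in polynomial time match the best conditional rate over this class. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time test that is valid on all networks misses alternatives that an unrestricted test detects.

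*JEL Classification:* C12, C14, C21

## 1 Introduction

Evidence that a treatment affects people differently usually comes from comparing the shapes of the treated and control outcome distributions. When people interact, a difference in shape has a second explanation. Each person's treatment belongs to the environment of others, so spillovers can separate the two distributions even if all direct effects are equal. A credible test of heterogeneity has to exclude this explanation.

Owusu (2023) formulates hypotheses of constant effects under network interference and studies randomization tests for them. His analysis raises two questions. One concerns the exposure mapping, which he assumes to be correct and whose misspecification is the subject of a conjecture in his supplement. The other concerns conditioning. Exact tests of non-sharp nulls commonly retain only focal units whose outcomes can be imputed (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022), or compare assignments in pairs (Zhong, 2024). Owusu observes that very few focal units may remain. Is the experiment then uninformative, or is the method at fault?

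This paper answers both questions for every network, with no restriction on how neighbors matter. It makes three contributions.

First, we characterize testability. The effective sample size is the fractional clique cover number $n^*$, which can be large even when each unit is linked to almost all others. Under Bernoulli assignment, an explicit test attains this sample size with the common effect unknown. Under any design, spillovers alone can reproduce the data of an interference-free alternative with probability arbitrarily close to $(1-\varepsilon)^{n^*}$. Here $\varepsilon<1$ is the total variation distance between the two arms.

Second, we show that the effective sample size of conditional tests is the independence number $n^\circ$. Pairwise tests, whose focal units vary across assignments, obey a corresponding bound. Over our multiplicative class, conditioning is therefore rate optimal on perfect networks, including the acyclic networks of Owusu's setup. On some other networks it uses at most two informative units, although consistent tests exist.

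Third, we study computation. A semidefinite program matches the best conditional rate over that class without finding focal units. Attaining the full power of valid tests on all networks would place NP in BPP.

Sävje et al. (2021) establish consistent estimation under unknown interference when the average dependence between units is limited. Kandiros et al. (2026) and Karwa and Airoldi (2026) bound the minimax risk for contrasts between specified exposures, such as the direct effect with all neighbors untreated. Our comparisons use whichever neighbor configuration occurs. Gao et al. (2026) prove an impossibility result for tests of the exposure mapping itself. Ding et al. (2016) test constant effects without interference.

Several ideas come from other fields. Our simulation of heterogeneity adapts the hat game of Ebert (1998) and Lenstra and Seroussi (2002). Fractional clique covers appear in related guessing games (Christofides and Markström, 2011). The three graph parameters used here also govern Bell-type inequalities (Cabello et al., 2014), and Robins et al. (2015) connect such inequalities to interference.

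Section 2 sets out the framework. Section 3 gives the procedure and the main results. Section 4 treats implementation, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** Let $[N]=\{1,\dots,N\}$. We write $\mathrm{TV}$ for total variation distance and $\mathrm i$ for the imaginary unit. For $g:\mathbb R\to\mathbb C$, let $\|g\|^2=\int|g(\xi)|^2\,d\nu(\xi)$, where $\nu$ is the standard normal law.

## 2 Framework

### 2.1 Setup

A known network $\mathbf A$ gives each unit $i\in[N]$ a set of neighbors $\mathcal N_i\subseteq[N]\setminus\{i\}$. Links may be directed. The *design* is the law of the assignment $\mathbf T\in\{0,1\}^N$. A *schedule* is an array of real potential outcomes $Y_i(\mathbf t)$. We observe $\mathbf T$ and $Y_i=Y_i(\mathbf T)$.

**Assumption 1 (Neighborhood Interference).** $Y_i(\mathbf t)=Y_i(t_i,\mathbf t_{\mathcal N_i})$ for all $i$ and $\mathbf t$.

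**Assumption 2 (Bernoulli Design).** The $T_i$ are independent, with $\Pr(T_i=1)=p$ for a fixed $p\in(0,1)$. We put $v=p(1-p)$.

Assumption 1 is maintained throughout. Assumption 2 applies only where stated.

**Definition 1.** A *clique* is a nonempty set of units in which every pair is linked in both directions. An *independent set* has no link in either direction, and $n^\circ$ is the largest size of such a set. Weights $w_i\ge0$ are *admissible* if $\sum_{i\in C}w_i\le1$ for every clique $C$. The *fractional clique cover number* is
$$n^*=\max\Big\{\sum_iw_i: w\text{ is admissible}\Big\}.$$

By linear programming duality, there are numbers $\lambda_C\ge0$, indexed by cliques, such that
$$\sum_{C\ni i}\lambda_C=1\quad\text{for every }i,\qquad \sum_C\lambda_C=n^*. \tag{1}$$
The first condition can be taken as an equality because nonempty subsets of cliques are cliques.

Let $\omega$ be the largest clique size. The constant weights $1/\omega$ are admissible, and so is the indicator of an independent set. Hence
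$$n^*\ge\max\{N/\omega,\ n^\circ\}. \tag{2}$$

**Example 1.** Place five units on an undirected ring. Then $n^\circ=2$. Giving weight $1/2$ to each unit, and dually to each link, shows that $n^*=5/2$.

### 2.2 The Testing Problem

The hypothesis of constant direct effects is
$$H_0:\quad Y_i(1,u)-Y_i(0,u)=\tau\ \text{ for some }\tau\in\mathbb R,\ \text{for all }i\text{ and all }u\in\{0,1\}^{\mathcal N_i}.$$
A test, possibly randomized, is *valid at level $\alpha$* if it rejects with probability at most $\alpha$ under every fixed schedule satisfying $H_0$. By averaging, the same bound holds for random null schedules. Random schedules are always drawn independently of $\mathbf T$.

We measure power against two kinds of alternative.

* The *interference-free alternative* $Q(P_0,P_1)$ has no spillovers, and the pairs $(Y_i(0),Y_i(1))$ are i.i.d. with marginals $P_0$ and $P_1$. The analyst does not know that spillovers are absent.
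* The *multiplicative class* $\mathcal S(\theta)$, for $0<\theta\le1$, consists of the models
$$Y_i(\mathbf t)=e_i\exp\{\theta t_i+m_i(\mathbf t_{\mathcal N_i})\}.$$
The $e_i$ are i.i.d. standard normal. The functions $m_i$ may be random and mutually dependent, but are independent of $e$ and satisfy $\mathbb E\,m_i(\mathbf T_{\mathcal N_i})^2\le1$. Each effect equals $e^\theta-1$ times the untreated outcome.

The null $H_0$ is stated for each neighbor configuration. Owusu's discussion of misspecification suggests averaging instead. For a working exposure $\Pi_i=\pi_i(\mathbf T_{\mathcal N_i})$ and a value $\pi_k$, the averaged null is
$$\bar H_0:\quad \mathbb E_{\mathbf T}[Y_i\mid T_i=1,\Pi_i=\pi_k]-\mathbb E_{\mathbf T}[Y_i\mid T_i=0,\Pi_i=\pi_k]=\tau\ \text{ for some }\tau\text{ and all }i.$$

**Proposition 1.** *Take any design under which the events $\{T_i=x,\Pi_i=\pi_k\}$ have positive probability. Suppose that, given any such event, no value of $\mathbf T_{\mathcal N_i}$ has probability above $1/2$. Then every test valid at level $\alpha$ for $\bar H_0$ has power at most $\alpha$ against $Q(P_0,P_1)$, for all normal laws $P_0$ and $P_1$.*

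The condition holds, for example, for majority exposure under fair coins when all degrees are at least three. No test that detects a change in normal variance can then be valid for $\bar H_0$. This rules out the most direct reading of the conjecture, and we work with $H_0$ from now on.

## 3 The Testing Procedure and Its Limits

### 3.1 A Test That Is Valid on Every Network

Define a distance that ignores translations:
$$d(g,h)=\inf_{\tau\in\mathbb R}\|e^{\mathrm i\tau\xi}g-h\|.$$

> **Procedure 1.**
> 1. Using only the network, choose admissible weights with total $W=\sum_iw_i>0$.
> 2. Compute
> $$\hat\varphi_1(\xi)=\frac1W\sum_i\frac{w_iT_i}{p}e^{\mathrm i\xi Y_i},\qquad \hat\varphi_0(\xi)=\frac1W\sum_i\frac{w_i(1-T_i)}{1-p}e^{\mathrm i\xi Y_i}.$$
> 3. Reject $H_0$ if $\hat\Delta:=d(\hat\varphi_0,\hat\varphi_1)\ge(\alpha vW)^{-1/2}$.

The statistic estimates $\Delta=d(\varphi_0,\varphi_1)$, where
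$$\varphi_x(\xi)=\frac1W\sum_iw_i\exp\{\mathrm i\xi Y_i(x,\mathbf T_{\mathcal N_i})\}.$$

**Theorem 1 (Finite-Sample Validity and Power).** *Suppose Assumption 2 holds.*

*(i) For every schedule, $\mathbb E(\hat\Delta-\Delta)^2\le1/(vW)$. In particular, Procedure 1 is valid at level $\alpha$.*

*(ii) Let $\delta=d(\psi_0,\psi_1)$, where $\psi_x$ is the characteristic function of $P_x$. Then $\delta>0$ unless $P_1$ is a translate of $P_0$. If $vW\delta^2\ge4/\alpha$, the power against $Q(P_0,P_1)$ is at least $1-16/(vW\delta^2)$.*

The theorem needs no bound on degrees or outcomes.

To test constancy only at a working exposure $\pi_k$, multiply the $i$th summand of $\hat\varphi_x$ and $\varphi_x$ by $\mathbb I\{\Pi_i=\pi_k\}$ and keep $W$. The proof of (i) is unchanged. The resulting test is valid whether or not the exposure mapping is correct.

### 3.2 Limits of All Valid Tests

The best choice of weights gives $W=n^*$. The next two results show that this number also limits every other test and design.

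**Theorem 2 (Spillovers Can Imitate Heterogeneity).** *Take any network and any design, and let $\varepsilon=\mathrm{TV}(P_0,P_1)<1$. Every test valid at level $\alpha$ has power at most*
$$\alpha(1-\varepsilon)^{-n^*}$$
*against $Q(P_0,P_1)$. This holds even if validity is required only for $\tau=0$.*

Along a sequence of networks, we say that a class of tests is *consistent* against an alternative if, for every $\alpha\in(0,1)$, it contains valid level-$\alpha$ tests whose power tends to one.

**Corollary 1 (Testable Networks).** *Fix $P_0$ and $P_1$ that are neither translates nor mutually singular. For any sequence of networks, the following are equivalent:*

*(a) $n^*\to\infty$;*

*(b) Procedure 1 with $W=n^*$ is consistent against $Q(P_0,P_1)$ under Assumption 2;*

*(c) the class of all valid tests is consistent against $Q(P_0,P_1)$ under some sequence of designs.*

When the alternative may itself contain interference, $n^*$ also determines the rate.

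**Theorem 3 (Minimax Rate on Every Network).** *Let $0<\theta\le1$ and $\gamma\in(0,1)$.*

*(i) Under any design, there is a model in $\mathcal S(\theta)$ against which every valid level-$\alpha$ test has power at most $\alpha+\theta\sqrt{n^*}/5$.*

*(ii) Under Assumption 2, there is a constant $K=K(\alpha,\gamma,p)$ such that Procedure 1 has power at least $1-\gamma$ throughout $\mathcal S(\theta)$ whenever $\theta\sqrt W\ge K$.*

Thus the minimax rate for $\theta$ is $(n^*)^{-1/2}$, with constants that do not depend on the network. No design improves on the rate of Bernoulli assignment.

### 3.3 Conditional and Pairwise Randomization Tests

We give these methods the advantage of a known $\tau$, taken to be zero. For another value, subtract $\tau T_i$ from the outcomes and translate $P_1$ accordingly.

For a set $\mathcal T$ of assignments, the units whose outcomes can be imputed throughout $\mathcal T$ are
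$$\mathcal U(\mathcal T)=\{i:\mathbf t_{\mathcal N_i}\text{ is the same for all }\mathbf t\in\mathcal T\}.$$

**Definition 2.** A *conditional test* draws a set $\mathcal T\ni\mathbf T$ without using outcomes. It decides from $\mathcal T$, $\mathbf T$ and the outcomes in $\mathcal U(\mathcal T)$. Under every null schedule, its rejection probability given $\mathcal T$ is at most $\alpha$.

A *pairwise test* draws $\mathbf T'$ without using outcomes, so that $(\mathbf T,\mathbf T')$ is exchangeable. It rejects only if
$$\mathrm{pval}=\Pr\{z(\mathbf T',\mathbf T,\mathbf Y)\ge z(\mathbf T,\mathbf T',\mathbf Y)\mid\mathbf T,\mathbf Y\}\le\alpha.$$
The statistic $z(\mathbf t,\mathbf t',\cdot)$ may use only the outcomes in $\mathcal U(\{\mathbf t,\mathbf t'\})$.

The first class includes the biclique tests of Puelz et al. (2022) and the conditioning mechanisms of Basse et al. (2019), applied under Assumption 1. The second includes the pairwise comparison test of Zhong (2024).

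**Theorem 4 (Limits of Conditioning).** *Take any network and any design. Let $\varepsilon=\mathrm{TV}(P_0,P_1)$, $\rho=\int\sqrt{dP_0\,dP_1}$, and*
$$\kappa=\min\Big\{1-(1-\varepsilon)^{n^\circ},\ \sqrt{1-\rho^{2n^\circ}}\Big\}.$$
*Under $Q(P_0,P_1)$:*

*(i) every conditional test has power at most $\min\{\alpha(1+\varepsilon)^{n^\circ},\ \alpha+\kappa\}$;*

*(ii) every pairwise test satisfies $\mathbb E\,\mathrm{pval}\ge(1-\kappa)/2$.*

An undirected graph is *perfect* if every induced subgraph has chromatic number equal to its largest clique size. Forests, bipartite graphs and disjoint unions of cliques are examples.

**Corollary 2 (When Conditioning Suffices).** *Suppose Assumption 2 holds.*

*(i) For $P_0,P_1$ as in Corollary 1, conditional tests are consistent if and only if $n^\circ\to\infty$. This condition is also necessary for pairwise tests.*

*(ii) Every conditional test has power at most $\alpha+\theta\sqrt{n^\circ/2}$ against some model in $\mathcal S(\theta)$. Some conditional test has power at least $1-\gamma$ throughout $\mathcal S(\theta)$ when $\theta\sqrt{n^\circ}\ge K$.*

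*(iii) An undirected network has $n^\circ=n^*$ on every induced subnetwork if and only if it is perfect.*

Over the multiplicative class, the best conditional test therefore loses a factor of order $n^*/n^\circ$ in effective sample size.

## 4 Implementation Guidelines

Given the weights, Procedure 1 needs only a one-dimensional minimization. With $c_i=w_i(T_i-p)/(vW)$,
$$\hat\Delta^2=\inf_\tau\sum_{i,j}c_ic_j\exp\big\{-\tfrac12[Y_i-Y_j-\tau(T_i-T_j)]^2\big\}.$$

A simple admissible choice is $w_i=1/\omega_i$, where $\omega_i$ is any upper bound on the size of a clique containing $i$. A general choice solves the following semidefinite program in $w$ and a symmetric matrix $M$:
$$\max\sum_iw_i\quad\text{subject to}\quad M\succeq ww^\top,\quad M_{ii}=w_i,\quad M_{ij}=0\text{ for mutually linked }i\ne j. \tag{3}$$
Its value is the theta number of Lovász (1979) for the graph of mutual links.

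**Proposition 2.** *Admissible weights with $W\ge n^\circ/2$ can be computed in polynomial time.*

Procedure 1 thus matches the rate of the best conditional test in Corollary 2(ii). Finding the best focal set is much harder: approximating $n^\circ$ within a factor $N^{1-\eta}$ is NP-hard for every $\eta>0$ (Zuckerman, 2007).

The remaining gap cannot be closed efficiently in general. Fix $0<\eta<1/3$, and call an undirected network *informative* if $n^*\ge N^{1-\eta}$. Let $Q_N$ be the interference-free alternative with
$$Y_i(0)=0,\qquad Y_i(1)\sim\mathrm{Bernoulli}(\varepsilon_N),\qquad \varepsilon_N=2^{-\lceil\eta\log_2N\rceil}.$$

**Theorem 5 (Computational Barrier).** *Suppose Assumption 2 holds with $p=1/2$, and fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$.*

*(i) Procedure 1 with $W=n^*$ is valid on every network. Its power against $Q_N$ tends to one uniformly over informative networks.*

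*(ii) Suppose a randomized polynomial-time test with input $(\mathbf A,\mathbf T,\mathbf Y)$ is valid at level $\alpha$ on every undirected network. If it has power at least $\alpha+\gamma$ against $Q_N$ on all sufficiently large informative networks, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Under $Q_N$, order $N^{1-\eta}$ treated units respond and no control unit does. The pattern is easy to see. The hard task is to exclude the possibility that the network's spillovers produced it.

## 5 Examples

The table compares the two effective sample sizes. All networks except the last are undirected.

| Network | $n^\circ$ (conditional tests) | $n^*$ (all valid tests) |
|---|---|---|
| $k$ disjoint cliques | $k$ | $k$ |
| Forest | at least $N/2$ | equal to $n^\circ$ |
| Independent links with probability $D/N$, fixed $D\ge4$ | at most $2N\log D/D$ | at least $N/3$ |
| Independent links with probability $1/2$ | at most $2\log_2N$ | at least $N/(2\log_2N)$ |
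| Complement of Kim's graph | at most $2$ | at least $c\sqrt{N/\log N}$ |
| Each pair linked in exactly one direction | $1$ | $N$ |

The two random rows hold with probability tending to one, by (2) and first-moment bounds on cliques and independent sets. Kim (1995) proves that there are triangle-free graphs whose independent sets have size $O(\sqrt{N\log N})$. Taking complements and applying (2) gives the fifth row, with an absolute constant $c>0$.

In the last two rows, neither conditional nor pairwise tests are consistent against the alternatives of Corollary 1. Procedure 1 with equal weights $1/\omega$ is consistent against all of them.

## 6 Conclusion

Without an exposure mapping, the fractional clique cover number determines whether heterogeneity can be separated from spillovers. The independence number determines whether conditioning can make that separation. A shortage of focal units therefore need not mean that the experiment is uninformative.

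The results have limits. Procedure 1 uses a second-moment inequality and is conservative, so we claim optimal rates over $\mathcal S(\theta)$ but not optimal constants. Its guarantees are not proved for complete randomization. For local interference-free alternatives, Theorems 1 and 2 give bounds that need not match in rate. Finally, a correctly specified coarse exposure mapping makes the null smaller, and our impossibility results need not apply to it.

## Appendix: Lemmas and Main Proofs

**Lemma 1.** *Suppose Assumption 2 holds and $w$ is admissible. Let each $f_i$ be a function of $\mathbf T_{\mathcal N_i}$ with values in a common Hilbert space. Then*
$$\mathbb E\Big\|\sum_iw_i(T_i-p)f_i\Big\|^2\le v\sum_iw_i\,\mathbb E\|f_i\|^2.$$

*Proof.* We use the standard orthogonal expansion for independent variables (see Efron and Stein, 1981). The functions $\chi_S=\prod_{j\in S}\{(T_j-p)/\sqrt v\}$, $S\subseteq[N]$, are orthonormal. Write $f_i=\sum_{S\subseteq\mathcal N_i}f_{i,S}\chi_S$, and define
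$$C(S)=\{i\in S:S\setminus\{i\}\subseteq\mathcal N_i\}.$$
Since $i\notin\mathcal N_i$,
$$\sum_iw_i(T_i-p)f_i=\sqrt v\sum_S\chi_S\sum_{i\in C(S)}w_if_{i,S\setminus\{i\}}.$$

Any two members of $C(S)$ are neighbors of each other. Hence $C(S)$ is empty or a clique, and its total weight is at most one. By Cauchy–Schwarz,
$$\Big\|\sum_{i\in C(S)}w_if_{i,S\setminus\{i\}}\Big\|^2\le\sum_{i\in C(S)}w_i\|f_{i,S\setminus\{i\}}\|^2.$$
Sum over $S$. Each coefficient of each $f_i$ appears exactly once on the right, so Parseval's identity gives the claim. ∎

**Lemma 2.** *Suppose Assumption 2 holds, and the data follow $Q(P_0,P_1)$ or a model in $\mathcal S(\theta)$. Put $\psi_x=\mathbb E[\varphi_x\mid\mathbf T,m]$, omitting $m$ in the first case. Then*
$$\mathbb E\{\hat\Delta-d(\psi_0,\psi_1)\}^2\le4/(vW).$$

*Proof.* Multiplication by $e^{\mathrm i\tau\xi}$ preserves the norm, so
$$|d(g,h)-d(g',h')|\le\|g-g'\|+\|h-h'\|. \tag{4}$$
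For any fixed schedule, let $f_i^x=\exp\{\mathrm i\xi Y_i(x,\mathbf T_{\mathcal N_i})\}$, which has norm one. Then
$$\hat\varphi_1-\varphi_1=\frac{\sum_iw_i(T_i-p)f_i^1}{pW},\qquad \hat\varphi_0-\varphi_0=-\frac{\sum_iw_i(T_i-p)f_i^0}{(1-p)W}.$$
By (4), Lemma 1 and Minkowski's inequality, every fixed schedule satisfies
$$\{\mathbb E(\hat\Delta-\Delta)^2\}^{1/2}\le\sqrt{\frac vW}\Big(\frac1p+\frac1{1-p}\Big)=\frac1{\sqrt{vW}}. \tag{5}$$

Given $(\mathbf T,m)$, the $f_i^x$ are independent across $i$. Also $w_i\le1$, because singletons are cliques. Therefore
$$\mathbb E\|\varphi_x-\psi_x\|^2\le\sum_iw_i^2/W^2\le1/W.$$
A second use of (4) bounds the required root mean square by $(vW)^{-1/2}+2W^{-1/2}$. This is at most $2(vW)^{-1/2}$, since $v\le1/4$. ∎

### Proof of Proposition 1

Let $P_x=N(\mu_x,s_x^2)$. Fix $i$ and $x$, and let $q_u$ be the conditional probability of configuration $u$ given $\{T_i=x,\Pi_i=\pi_k\}$.

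No $q_u$ exceeds the sum of the others. These numbers are therefore the side lengths of a closed planar polygon, possibly degenerate. Equivalently, there are unit vectors $r_{ixu}\in\mathbb R^2$ with $\sum_uq_ur_{ixu}=0$. Where $q_u=0$, choose any unit vector.

Let $G_i$ be independent standard normal vectors in $\mathbb R^2$, and set
$$Y_i(x,u)=\mu_x+s_x\langle G_i,r_{ixu}\rangle.$$
Every realization satisfies $\bar H_0$ with $\tau=\mu_1-\mu_0$. Given $\mathbf T=\mathbf t$, the observed outcomes are independent with laws $P_{t_i}$. This is exactly their law under $Q(P_0,P_1)$. ∎

### Proof of Theorem 1

(i) The inequality is (5). Under $H_0$ we have $\varphi_1=e^{\mathrm i\tau\xi}\varphi_0$, so $\Delta=0$. Markov's inequality gives validity.

(ii) The function $\tau\mapsto\|e^{\mathrm i\tau\xi}\psi_0-\psi_1\|^2$ is continuous. By the Riemann–Lebesgue lemma, it tends to $\|\psi_0\|^2+\|\psi_1\|^2>0$ as $|\tau|\to\infty$. If its infimum is zero, it is therefore attained, and $P_1$ is a translate of $P_0$.

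When $vW\delta^2\ge4/\alpha$, the critical value is at most $\delta/2$. Failure to reject then implies $|\hat\Delta-\delta|>\delta/2$. Apply Lemma 2 and Markov's inequality. ∎

### Proof of Theorem 2

If $\varepsilon=0$, the data have the law of a random null schedule. Suppose $0<\varepsilon<1$, and write
$$P_x=(1-\varepsilon)R+\varepsilon R_x,\qquad x=0,1,$$
where $R=(P_0\wedge P_1)/(1-\varepsilon)$ and $R_0,R_1$ are probability laws. We build a null schedule in which some units infer their own treatment from the treatments of their neighbors.

*Step 1: Games on cliques.* Fix an integer $M\ge3$ and put
$$L=\frac{\log(1-\varepsilon)}{\log\{1-1/(M-1)\}}.$$
For each clique $C$, create $\lceil\lambda_CL\rceil$ games with player set $C$. By (1), the total number of games is $J\le Ln^*+2^N$, and unit $i$ plays in $J_i\ge L$ of them.

For a game $g$ on $C$, draw $b_g$ uniformly from $\mathbb Z_M$. For each $i\in C$, draw $a_{gi}$ uniformly from $\mathbb Z_M\setminus\{0\}$. All draws are independent. Define
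$$s_g(\mathbf t)=b_g+\sum_{i\in C}a_{gi}t_i\pmod M.$$

Say that game $g$ *signals $x$* to player $i$ if $s_g$ equals zero when $t_i$ is set to $1-x$. Since $a_{gi}\ne0$, it signals at most one value. The signal depends on the assignment only through $\mathbf t_{C\setminus\{i\}}$, and $C\setminus\{i\}\subseteq\mathcal N_i$.

*Step 2: The null schedule.* Put $q_i=1-\{1-1/(M-1)\}^{J_i}$. Since $J_i\ge L$, we have $q_i\ge\varepsilon$. Independently draw
$$B_i\sim\mathrm{Bernoulli}(\varepsilon/q_i),\qquad V_i\sim R,\qquad V_{ix}\sim R_x.$$
If $B_i=1$ and unit $i$ receives a signal, set $Y_i(\mathbf t)=V_{ix}$, where $x$ is the first signal in a fixed ordering of the games. Otherwise set $Y_i(\mathbf t)=V_i$.

This outcome is a function of $\mathbf t_{\mathcal N_i}$ alone. Every realization therefore satisfies $H_0$ with $\tau=0$.

*Step 3: The law of the outcomes.* Fix $\mathbf t$. Because the $b_g$ are uniform, the values $s_g(\mathbf t)$ are independent, uniform, and independent of all the $a_{gi}$. The event $\mathcal G_{\mathbf t}$ that none of them is zero has probability $(1-1/M)^J$.

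Condition on any nonzero values of the $s_g(\mathbf t)$. No game can then signal $1-t_i$ to unit $i$. Game $g$ signals $t_i$ exactly when
$$a_{gi}=(2t_i-1)s_g(\mathbf t)\pmod M.$$
These events have probability $1/(M-1)$ and are independent over pairs $(g,i)$.

Hence, independently across units, $Y_i(\mathbf t)$ is taken to be $V_{it_i}$ with probability $q_i\cdot\varepsilon/q_i=\varepsilon$, and $V_i$ otherwise. Given $\mathcal G_{\mathbf t}$, the outcome vector has law exactly $\bigotimes_iP_{t_i}$.

*Step 4: Conclusion.* Let $\beta$ be the power of a valid test. Averaging Step 3 over the design gives
$$\alpha\ge(1-1/M)^{Ln^*+2^N}\beta.$$
Let $M\to\infty$ with $N$ fixed. The factor on the right tends to $(1-\varepsilon)^{n^*}$. ∎

### Proof of Corollary 1

Theorem 1 shows that (a) implies (b), and (b) implies (c) by definition. If (a) fails, then $n^*\le b$ along a subsequence, for some $b<\infty$. Choose $\alpha<(1-\varepsilon)^b$. By Theorem 2, power stays bounded away from one on that subsequence, so (c) fails. ∎

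### Proof of Theorem 3

(i) Write $\sigma_i=2t_i-1$ and $\sigma_C=\prod_{j\in C}\sigma_j$. Draw independent standard normal variables $G_C$, and set
$$m_i(\mathbf t_{\mathcal N_i})=\sum_{C\ni i}\sqrt{\lambda_C}\,G_C\prod_{j\in C\setminus\{i\}}\sigma_j.$$
By (1), $\mathbb E\,m_i^2=1$, so this defines a model in $\mathcal S(\theta)$. Again by (1),
$$\theta t_i+m_i=\frac\theta2+\sigma_i\sum_{C\ni i}\sqrt{\lambda_C}\Big(G_C\sigma_C+\frac\theta2\sqrt{\lambda_C}\Big).$$

Compare this model with the null schedule $Y_i(\mathbf t)=e_i\exp(\theta/2+m_i)$. Its exponent has the same form, without the terms $\theta\sqrt{\lambda_C}/2$.

For fixed $\mathbf t$, the vector $(G_C\sigma_C)_C$ is standard normal. The two outcome vectors are thus the same function of $e$ and of a normal vector with identity covariance. The means of the two normal vectors differ by Euclidean distance $\theta\sqrt{n^*}/2$. The total variation distance is therefore at most
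$$\frac{\theta\sqrt{n^*}}{2\sqrt{2\pi}}\le\frac{\theta\sqrt{n^*}}5.$$
Averaging over the design proves (i).

(ii) In Lemma 2 we now have
$$\psi_x(\xi)=\frac1W\sum_iw_i\exp\{-\xi^2e^{2m_i+2\theta x}/2\}>0.$$
Put $h(y)=(1+e^{2y})^{-1/2}$. Positivity of $\psi_0$ and $\psi_1$ gives
$$d(\psi_0,\psi_1)\ge\|\psi_0-\psi_1\|\ge\int(\psi_0-\psi_1)\,d\nu=\frac1W\sum_iw_i\{h(m_i)-h(m_i+\theta)\}.$$
Every summand is nonnegative because $h'<0$.

By Markov's inequality, $W^{-1}\sum_iw_im_i^2\le2/\gamma$ with probability at least $1-\gamma/2$. On this event, units with $|m_i|\le2/\sqrt\gamma$ carry at least half the weight. Hence $d(\psi_0,\psi_1)\ge c_\gamma\theta$, where
$$c_\gamma=\tfrac12\min\{|h'(y)|:|y|\le1+2/\sqrt\gamma\}>0.$$

Suppose $vWc_\gamma^2\theta^2\ge\max\{4/\alpha,32/\gamma\}$. The critical value is then at most $c_\gamma\theta/2$. By Lemma 2, the probability of not rejecting is at most
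$$\frac\gamma2+\frac{16}{vWc_\gamma^2\theta^2}\le\gamma.\qquad∎$$

### Proof of Theorem 4

For a set $\mathcal T$ of assignments, let $I\subseteq\mathcal U(\mathcal T)$ contain the units whose own treatment varies over $\mathcal T$. If $i\in I$ and $j\in\mathcal N_i$, then $t_j$ is constant on $\mathcal T$, so $j\notin I$. Thus $I$ is independent and $|I|\le n^\circ$.

We also use the following fact. Suppose two product laws differ in at most $n^\circ$ factors, and each differing pair is $P_0,P_1$ in some order. Then their total variation distance is at most $\kappa$. The first bound in $\kappa$ comes from coupling each coordinate. The second comes from multiplying Hellinger affinities.

(i) Fix $\mathcal T$ and a probability law $F$. Define a null schedule by $Y_i(\mathbf t)=y_i$ for all $\mathbf t$, with independent $y_i$ as follows:

* $y_i\sim F$ for $i\in I$;
* $y_i\sim P_{t_i}$ for $i\in\mathcal U(\mathcal T)\setminus I$, where $t_i$ is the common value on $\mathcal T$;
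* $y_i=0$ otherwise.

The law of $\mathbf T$ given $\mathcal T$ does not depend on the schedule. Under this null, the conditional rejection probability is at most $\alpha$.

First take $F=(P_0\vee P_1)/(1+\varepsilon)$. For each $\mathbf t\in\mathcal T$, the alternative law of the outcomes in $\mathcal U(\mathcal T)$ is at most $(1+\varepsilon)^{|I|}$ times their null law. Next take $F=P_0$. The two laws are then within $\kappa$ in total variation. Both bounds follow conditionally on $\mathcal T$, and averaging proves (i).

(ii) Let $Q_{\mathbf t}=\bigotimes_iP_{t_i}$ and
$$E_{\mathbf t\mathbf t'}=\{\mathbf y:z(\mathbf t',\mathbf t,\mathbf y)\ge z(\mathbf t,\mathbf t',\mathbf y)\}.$$
The events $E_{\mathbf t\mathbf t'}$ and $E_{\mathbf t'\mathbf t}$ cover the outcome space and depend only on coordinates in $\mathcal U(\{\mathbf t,\mathbf t'\})$. On those coordinates, $Q_{\mathbf t}$ and $Q_{\mathbf t'}$ are within $\kappa$. Hence
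$$Q_{\mathbf t}(E_{\mathbf t\mathbf t'})+Q_{\mathbf t'}(E_{\mathbf t'\mathbf t})\ge1-\kappa.$$
Average over $(\mathbf T,\mathbf T')$. By exchangeability, each term on the left has mean $\mathbb E\,\mathrm{pval}$. ∎

### Proof of Corollary 2

Let $I$ be a largest independent set, and run Procedure 1 with its indicator as weights. Let $\mathcal T$ contain the assignments that agree with $\mathbf T$ outside $I$. Then $I\subseteq\mathcal U(\mathcal T)$. Given $\mathcal T$, Theorem 1(i) applies to the empty network on $I$. The procedure is therefore a conditional test with $W=n^\circ$. Theorems 1(ii) and 3(ii) give the positive claims in (i) and (ii).

Suppose $n^\circ\le b$ along a subsequence. Theorem 4(i) excludes power tending to one for conditional tests when $\alpha<(1+\varepsilon)^{-b}$. For a pairwise test, power tending to one would imply $\limsup\mathbb E\,\mathrm{pval}\le\alpha$. This contradicts Theorem 4(ii) when $\alpha<(1-\varepsilon)^b/2$.

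For the power bound in (ii), take $m=0$. Then $P_0=N(0,1)$ and $P_1=N(0,e^{2\theta})$, so
$$\rho^2=1/\cosh\theta\ge e^{-\theta^2/2}.$$
It follows that $\kappa\le\theta\sqrt{n^\circ/2}$.

For (iii) we use the theorem of Lovász (1972). A graph is perfect if and only if, in every induced subgraph, the product of the independence and clique numbers is at least the number of vertices. In particular, complements of perfect graphs are perfect.

Every induced subnetwork of a perfect network can therefore be partitioned into $n^\circ$ cliques. This gives $n^*\le n^\circ$, and (2) gives equality. Conversely, $n^*=n^\circ$ and (2) imply $n^\circ\omega\ge N$. If this holds on every induced subnetwork, the network is perfect. ∎

### Proof of Proposition 2

Let $(w,M)$ be feasible in (3), let $C$ be a clique, and put $w(C)=\sum_{i\in C}w_i$. Then
$$w(C)=\mathbf 1_C^\top M\mathbf 1_C\ge w(C)^2,$$
so $0\le w(C)\le1$. Thus $w$ is admissible. The indicator of an independent set is feasible with $M=ww^\top$, so the optimum is at least $n^\circ$.

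Program (3) can be solved to inverse-polynomial accuracy in polynomial time (Grötschel et al., 1988, Chapter 9). Compute $w'$ within $1/(8N)$, coordinatewise, of a feasible $w$ whose total is at least $n^\circ-1/4$. The weights $\max\{w_i'-1/(8N),0\}$ lie between $0$ and $w_i$, so they are admissible. Their total is at least $n^\circ-1/2\ge n^\circ/2$. ∎

### Proof of Theorem 5

(i) Under $Q_N$, we have $\psi_0=1$ and $\psi_1=1-\varepsilon_N+\varepsilon_Ne^{\mathrm i\xi}$. Hence
$$\delta\ge\int(1-|\psi_1|)\,d\nu\ge\frac12\int(1-|\psi_1|^2)\,d\nu=\varepsilon_N(1-\varepsilon_N)(1-e^{-1/2}).$$
On informative networks, $n^*\varepsilon_N^2\ge N^{1-3\eta}/4\to\infty$. Apply Theorem 1.

(ii) We use two published results on the chromatic number $\chi$ of an $N$-vertex graph $H$.

* For every fixed $\zeta\in(0,1/2)$, it is NP-hard to distinguish $\chi(H)\le N^\zeta$ from $\chi(H)\ge N^{1-\zeta}$ (Feige and Kilian, 1998; Zuckerman, 2007).
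* The fractional chromatic number satisfies $\chi(H)/(1+\log N)\le\chi_f(H)\le\chi(H)$ (Lovász, 1975).

Take $\zeta=\eta/2$, and let $\mathbf A$ be the complement of an instance $H$. Cliques of $\mathbf A$ are independent sets of $H$, so $n^*=\chi_f(H)$.

If $\chi(H)\ge N^{1-\eta/2}$, then $\mathbf A$ is informative for large $N$. The proposed test rejects under $Q_N$ with probability at least $\alpha+\gamma$.

If $\chi(H)\le N^{\eta/2}$, then $\varepsilon_Nn^*\le N^{-\eta/2}$. By Theorem 2, the test rejects under $Q_N$ with probability at most $\alpha(1-\varepsilon_N)^{-n^*}$. This is at most $\alpha+\gamma/2$ for large $N$. The null schedules used in that bound have binary outcomes, so they are legitimate inputs to the algorithm.

Since $\varepsilon_N$ is a power of two, data from $Q_N$ can be sampled exactly in polynomial time. Running the test on $O(\gamma^{-2})$ independent simulated data sets distinguishes the two cases with probability at least $2/3$. Instances of bounded size are solved directly. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
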